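\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\normal{\mathcal{N}}

\title{Asymptotic Optimality of Predict-Each-Worker\\ Via a Quadratic Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Predict-each-worker weights crowdworkers by fitting, for each of them, a model that predicts that crowdworker's estimate from the rest. Kagrecha, Marklund, Van Roy, Jeon, and Zeckhauser proposed the method, and their main theorem states that it is asymptotically optimal for Gaussian data. We give a short, self-contained proof. The data and the prior fit into one quadratic form, and this shows that each learned weight, before shrinkage, is exactly the clairvoyant weight evaluated at a regularized sample covariance matrix. One fourth-moment bound then gives the theorem. The argument also supplies a step that the original omits: the weights converge fast enough to offset the unbounded estimates that they multiply.
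\end{abstract}

\section{Introduction}

A center that repeatedly consults the same crowdworkers can learn whose errors are small and whose errors move together, even if it never sees a true outcome. \citet{kagrecha2024} do this with an algorithm called \emph{predict-each-worker}. For Gaussian data, the algorithm runs one Bayesian linear regression per crowdworker and converts the fitted coefficients and noise variance into a weight. Their main theorem (their Theorem~3.3) says that the difference between the resulting group estimate and a clairvoyant estimate vanishes almost surely.

The original proof, which is the only one we know of, follows the regression parameters. It inverts the true covariance matrix in blocks to express the clairvoyant weights through population regressions. It then writes closed forms for the fitted coefficients and variances, checks a Hessian, and computes the limit of each closed form.

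None of these steps is needed. The algorithm uses the coefficients only after dividing them by the variance, and this ratio is simpler than either of its parts: it solves a linear system $Mx=e_k$, where $M$ is a regularized sample covariance matrix. So we need only show that $M$ approaches the true covariance matrix fast enough. The proof uses one Lagrange multiplier, the fourth moment of an iid sum, and the independence of uncorrelated jointly Gaussian variables. It uses no result of \citet{kagrecha2024}.

\section{Problem Formulation}
\label{sec:formulation}

We work with the Gaussian data-generating process of \citet{kagrecha2024}. In round $t=1,2,\ldots$, the center receives from $K$ crowdworkers a vector of estimates
\[
Y_t=Z_t\1+\Delta_t\in\R^K .
\]
The unobserved outcomes $Z_t$ are iid $\normal(0,\overline v)$. A latent variable $\theta$ describes the crowdworkers, and given $\theta$, the errors $\Delta_t$ are iid $\normal(0,\Sigma_*)$ with $\Sigma_*\succ0$. The outcomes are independent of $(\theta,\Delta_{1:\infty})$. Appendix~\ref{app:conventions} matches these assumptions to their original wording. Given $\theta$, the vectors $Y_t$ are iid $\normal(0,S_*)$. We write
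\[
S_*=\Sigma_*+\overline v\,\1\1^\top\succ0,\qquad \nu_*=\overline v\,S_*^{-1}\1,
\]
and call $\nu_*$ the vector of clairvoyant weights. Throughout, $e_k$ is the $k$th standard basis vector, $w_{-k}$ is $w$ with its $k$th entry removed, and $\|\cdot\|$ is the Euclidean norm of the entries of a vector or matrix.

The algorithm has hyperparameters $\Lambda$, a symmetric $(K-1)\times(K-1)$ matrix, and $\overline u,\overline\ell,\lambda_\ell\in\R$ and $r\geq0$. For each $k$, it regresses crowdworker $k$ on the others, with coefficients $u\in\R^{K-1}$ and Gaussian noise of variance $\ell>0$. The prior on $u$ is $\normal(\overline u\1,\ell\Lambda^{-1})$. The prior on $\ell$ is inverse gamma with shape $\lambda_\ell/2$ and scale $b/2$, where $b=(\lambda_\ell+K+1)\overline\ell$. Up to an additive constant, the loss in round $t$ is therefore
\begin{equation}
\label{eq:loss}
f^{(k)}_t(u,\ell)=\frac{1}{2\ell}\left[\sum_{s<t}(Y_{s,k}-u^\top Y_{s,-k})^2+(u-\overline u\1)^\top\Lambda(u-\overline u\1)+b\right]+\frac{m_t}{2}\log\ell ,
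\end{equation}
where $m_t=(t-1)+(K-1)+(\lambda_\ell+2)=t+K+\lambda_\ell$ collects the contributions of the likelihood and the two priors. From the minimizer $(\hat u^{(k)}_{t-1},\hat\ell^{(k)}_{t-1})$, the algorithm computes a weight and shrinks it toward its initial value:
\begin{equation}
\label{eq:weights}
\tilde\nu_{t,k}=\overline v\,\frac{1-\1^\top\hat u^{(k)}_{t-1}}{\hat\ell^{(k)}_{t-1}},\qquad
\hat\nu_t=\gamma_t\tilde\nu_1+(1-\gamma_t)\tilde\nu_t .
\end{equation}
Here $\gamma_1=1$ and $\gamma_t=r/(r+t-1)$ for $t>1$. The group estimate is $\hat\nu_t^\top Y_t$.\footnote{The pseudocode of \citet{kagrecha2024} displays the case $\overline v=1$. Their aggregation formula and their proof carry the factor $\overline v$, as we do.}

\section{Asymptotic Optimality Based on a Quadratic Form}

We first state an exact formula for the learned weights, then state the optimality theorem, and finally compare the two proofs.

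\subsection{An Exact Formula for the Weights}

Encode $u$ as the vector $w\in\R^K$ with $w_k=1$ and $w_{-k}=-u$. Each residual in \eqref{eq:loss} is then $w^\top Y_s$. Since $w_k=1$, we are free to insert factors of $w_k$ into the prior terms until they too are homogeneous of degree two. Accordingly, define symmetric matrices $B^{(k)}$ and $M^{(k)}_t$ by
\begin{align*}
w^\top B^{(k)}w&=(w_{-k}+\overline u\,w_k\1)^\top\Lambda\,(w_{-k}+\overline u\,w_k\1)+b\,w_k^2\qquad\text{for all }w\in\R^K,\\
M^{(k)}_t&=\frac1{m_t}\Big(B^{(k)}+\sum_{s<t}Y_sY_s^\top\Big).
\end{align*}
The matrix $B^{(k)}$ depends on neither $t$ nor the data. The next result holds for every data sequence, and its proof is in Appendix~\ref{app:formula}.

\begin{restatable}[weight formula]{theorem}{WeightFormula}
\label{thm:formula}
Suppose $\Lambda\succ0$, $\overline\ell>0$, and $\lambda_\ell\geq0$. For all $t$ and $k$, the loss $f_t^{(k)}$ has a unique minimizer, and
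\[
\tilde\nu_{t,k}=\overline v\,\1^\top\big(M^{(k)}_t\big)^{-1}e_k .
\]
\end{restatable}

\noindent The clairvoyant weight $\nu_{*,k}=\overline v\,\1^\top S_*^{-1}e_k$ is the same function of $S_*$.

\subsection{Convergence of the Group Estimate}

The following is Theorem~3.3 of \citet{kagrecha2024}. Their statement displays the first limit and also quantifies over a round $\tau$, so we include the version for a fixed round as well.

\begin{restatable}[asymptotic optimality]{theorem}{Optimality}
\label{thm:main}
Suppose $\Lambda\succ0$, $\overline\ell>0$, and $\lambda_\ell\geq0$. Almost surely,
\[
\lim_{t\to\infty}\big|\hat\nu_t^\top Y_t-\E[Z_t\mid Y_{1:\infty}]\big|=0,
\]
and $\lim_{t\to\infty}\hat\nu_t^\top Y_\tau=\E[Z_\tau\mid Y_{1:\infty}]$ for every $\tau$.
\end{restatable}

The proof is in Appendix~\ref{app:main}, and the idea is as follows. Given $\theta$, the error in the sample covariance matrix has fourth moment $O(t^{-2})$, which is summable. This error depends only on earlier rounds, so multiplying it by $\|Y_t\|$ changes the fourth moment by a constant factor. By Theorem~\ref{thm:formula}, the error in the weights is eventually at most a constant times the error in the matrix, plus $O(1/t)$ from regularization.

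\subsection{Comparison with the Original Proof}

The original argument passes through four auxiliary results: block inversion (their Lemma~B.2), the regression form of an inverse covariance matrix (their Lemma~B.1), the regression form of $\nu_*$ (their Theorem~3.2), and consistency of Bayesian linear regression (their Lemma~C.1). The last contains the closed forms, the Hessian, and the two limit computations, and it invokes the strong law of large numbers. We replace all four, and the strong law, by Theorem~\ref{thm:formula} and one moment bound, each proved in a paragraph. We never solve for the fitted coefficients or variances separately, and population regressions do not appear.

The new proof also covers two points that the original passes over. First, the original deduces the theorem from $\hat\nu_t\to\nu_*$ alone. This suffices for a fixed round, but not for the current one, because the sequence $Y_t$ is unbounded. For instance, the weights $\nu_*+e_1/\sqrt{\log t}$ converge to $\nu_*$, yet they produce an error $Y_{t,1}/\sqrt{\log t}$ whose limit superior is almost surely $\sqrt{2S_{*,1,1}}>0$. Second, the original states the identity $\E[Z_t\mid Y_{1:\infty}]=\nu_*^\top Y_t$ without proof. We derive it.

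\section{Literature Review}

We discuss work on aggregation first, and then the work in other areas from which our tools come.

\textbf{This problem setting.} The model, the algorithm, and the statement of Theorem~\ref{thm:main} are due to \citet{kagrecha2024}, who also survey the crowdsourcing literature. Earlier, \citet{dror2017} used a sample covariance matrix to combine real-valued predictions without observing outcomes, under different assumptions on the errors.

\textbf{Other problem settings.} It is classical that regressing each variable on the others recovers the inverse covariance matrix. \citet{stevens1998} applies this to portfolio weights, and \citet{kwan2014} treats the sample version. Two regularized versions are the closest precedents for Theorem~\ref{thm:formula}. \citet{steck2019} uses Lagrange multipliers to show that the ridge regression coefficients of each variable on the others are rescaled columns of an inverse regularized Gram matrix; \citet{dillon2019} gives a related formula. In work on the nodewise Lasso, the optimality conditions are rearranged to say that a coefficient vector divided by a penalized variance estimate is approximately a column of an inverse; see \citet{vandegeer2014} and \citet[Section~1.4]{jankova2018}. Theorem~\ref{thm:formula} is the same calculation for the normal--inverse-gamma loss \eqref{eq:loss}, where it is exact for any prior mean and any positive definite prior precision.

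The remaining tools are also old. Absorbing a prior into the Gram matrix amounts to treating it as extra observations, as in \citet{theil1961}. Summing fourth moments is Cantelli's proof of the strong law \citep[see][Section~2.3]{durrett2019}. Our contribution is to combine these ideas into a short and complete analysis of predict-each-worker.

\section{Concluding Remarks}

With linear models, predict-each-worker evaluates the clairvoyant formula at regularized sample covariance matrices, and its asymptotic optimality follows from this and one convergent series. The proof also gives a rate. For any $\alpha<1/4$, the series \eqref{eq:series} still converges when its $t$th term is multiplied by $t^{4\alpha}$, so both errors in Theorem~\ref{thm:main} are almost surely $o(t^{-\alpha})$. The weight formula depends on the loss being quadratic in the coefficients, and so, like the original theorem, our analysis does not cover neural network models.

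\appendix

\section{Proof of Theorem~\ref{thm:formula}}
\label{app:formula}

\WeightFormula*

\begin{proof}
The matrix $M=M_t^{(k)}$ is positive definite, because $w^\top B^{(k)}w$ is nonnegative and vanishes only if $w_k=0$ and $w_{-k}=0$. With $w_k=1$ and $w_{-k}=-u$, the loss reads
\[
\frac{2}{m_t}f_t^{(k)}(u,\ell)=\frac{w^\top Mw}{\ell}+\log\ell .
\]
For every $\ell$, the best $w$ is the unique minimizer $\hat w$ of $w^\top Mw$ on the hyperplane $w_k=1$. The best $\ell$ is then $\hat\ell=\hat w^\top M\hat w$. The Lagrange condition for $\hat w$ is $M\hat w=c\,e_k$, and multiplying by $\hat w^\top$ shows that $c=\hat\ell$. Hence $\hat w/\hat\ell=M^{-1}e_k$. By \eqref{eq:weights}, $\tilde\nu_{t,k}=\overline v\,\1^\top\hat w/\hat\ell$, which gives the formula.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We measure the sampling error by
\[
D_t=\sum_{s<t}(Y_sY_s^\top-S_*),\qquad \epsilon_t=\frac{1+\|D_t\|}{t}.
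\]
We need one fact about it, which is proved in Appendix~\ref{app:moment}.

\begin{lemma}
\label{lem:moment}
Almost surely, $\epsilon_t(1+\|Y_t\|)\to0$.
\end{lemma}

\Optimality*

\begin{proof}
Fix a sample path on which the limit in Lemma~\ref{lem:moment} holds. For each $k$,
\[
M_t^{(k)}-S_*=\frac{D_t+B^{(k)}-(K+\lambda_\ell+1)S_*}{m_t}=O(\epsilon_t).
\]
Since $\epsilon_t\to0$ and matrix inversion is differentiable at $S_*$, Theorem~\ref{thm:formula} gives $\tilde\nu_t-\nu_*=O(\epsilon_t)$. Since $\gamma_t=O(1/t)=O(\epsilon_t)$, also $\hat\nu_t-\nu_*=O(\epsilon_t)$. By the lemma,
\begin{equation}
\label{eq:limits}
\hat\nu_t\to\nu_*\qquad\text{and}\qquad(\hat\nu_t-\nu_*)^\top Y_t\to0\qquad\text{almost surely.}
\end{equation}

It remains to show that $\E[Z_t\mid Y_{1:\infty}]=\nu_*^\top Y_t$ for each $t$. Given $\theta$, the residual $Z_t-\nu_*^\top Y_t$ has mean zero and is jointly Gaussian with $Y_{1:\infty}$. Its covariance with $Y_t$ is $\overline v\1-S_*\nu_*=0$, and its covariance with any other $Y_s$ is zero because rounds are independent. So, given $\theta$, it is independent of $Y_{1:\infty}$, and
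\[
\E[Z_t\mid\theta,Y_{1:\infty}]=\nu_*^\top Y_t .
\]
By \eqref{eq:limits}, $\nu_*$ is almost surely a function of $Y_{1:\infty}$. The tower property therefore lets us drop $\theta$ from the conditioning.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment}}
\label{app:moment}

\begin{proof}
Condition on $\theta$ throughout; constants may depend on it. Each entry of $D_t$ is a sum of $n=t-1$ iid mean-zero variables $\xi_s$, which have finite fourth moments because $Y_s$ is Gaussian. Expanding the fourth power gives
\[
\E\big[(\xi_1+\cdots+\xi_n)^4\big]=n\,\E[\xi_1^4]+3n(n-1)\,\E[\xi_1^2]^2=O(t^2).
\]
Hence $\E[\epsilon_t^4]=O(t^{-2})$. Since $\epsilon_t$ is independent of $Y_t$,
\begin{equation}
\label{eq:series}
\E\left[\sum_{t=1}^\infty\epsilon_t^4(1+\|Y_t\|)^4\right]=\E\big[(1+\|Y_1\|)^4\big]\sum_{t=1}^\infty\E[\epsilon_t^4]<\infty .
\end{equation}
The series on the left is thus finite with conditional probability one, so its terms tend to zero. Averaging over $\theta$ gives the lemma.
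\end{proof}

\section{The Assumptions Match the Original Formulation}
\label{app:conventions}

Section~\ref{sec:formulation} spells out two assumptions in the form in which the original proof uses them. This appendix, which is not part of our proof, explains why doing so does not weaken the theorem.

\textbf{Independence.} \citet{kagrecha2024} take $Z_{1:\infty}$ to be independent of $\Delta_{1:\infty}$. They also take $\theta$ to be minimal: the $Y_t$ are iid given $\theta$, and their conditional law determines $\theta$. That law is the almost sure limit of the empirical distributions of the $Y_t$, so $\theta$ is almost surely a tail function of $Y_{1:\infty}$. Given $\Delta_{1:\infty}$, the $Y_t$ are independent. By Kolmogorov's zero--one law, $\theta$ is then almost surely a function of $\Delta_{1:\infty}$. Hence $Z_{1:\infty}$ is independent of the pair $(\theta,\Delta_{1:\infty})$, as we assumed.

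\textbf{Positive definiteness.} They write their nondegeneracy assumption as positive definiteness of $\V[\Delta_t]$, and they then invert $S_*$ both in defining $\nu_*$ and in their proof. We read the assumption as conditional on $\theta$, and we use only its consequence $S_*\succ0$.

The unconditional reading would make the theorem false. Let $K=2$ and $\Delta_{t,k}=\sigma_kX_t$, where the $\sigma_k$ are uniform signs, the $X_t$ and $Z_t$ are standard Gaussian, and all are independent. Then $\theta=\sigma_1\sigma_2$ and $\V[\Delta_t]=I$. On the event $\theta=1$, which has probability $1/2$, the two crowdworkers always agree and $\E[Z_t\mid Y_{1:\infty}]=Y_{t,1}/2$. If $\overline u=1$, then on this event $u=1$ minimizes \eqref{eq:loss} in every round, so all weights are zero. The error $|Y_{t,1}|/2$ does not tend to zero.

\end{document}
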